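# On Hoeffding's inequality for curved boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be a martingale whose differences lie in predictable intervals, and let $C_n^2$ be the sum of the squared lengths of these intervals. Van de Geer's version of Hoeffding's inequality follows from the fact that the points $(C_n^2/4,S_n)$ are at most as likely as Brownian motion to cross a straight line. We prove the same for every increasing boundary $b$ with $-3\le b''/b'^3\le(\sqrt{33}-5)/2$. For symmetric intervals the condition $b''/b'^3\le 2/3$ suffices, so all concave boundaries are allowed. The bound is the exact worst case, and both upper constants are optimal. For an arbitrary nondecreasing boundary, the Brownian probability gives the worst case up to a factor 28. We apply the results to sequential estimation in auto-regression.

## 1 Introduction

When a martingale is observed over time, one wants to know how likely it is ever to exceed a threshold that grows with the accumulated size of its differences. For small differences, Brownian motion gives an approximate answer. This paper asks when that answer is an upper bound, whatever the size of the differences.

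We first recall the inequality of van de Geer [16] and discuss its refinements. Section 2 contains the exact inequality for curved boundaries, Section 3 treats arbitrary boundaries, and Section 4 gives a statistical application.

Throughout, $X_1,X_2,\dots$ are martingale differences for a filtration $\{\mathcal F_i\}$, and $S_n=\sum_{i=1}^nX_i$. We write $B$ for standard Brownian motion, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Definition 1.1.** *A boundary is a nondecreasing function $b:[0,\infty)\to(0,\infty]$. Its Brownian crossing probability is*
$$p(b)=\mathbf P(B_t\ge b(t)\text{ for some }t\ge0).$$

The next result, Theorem 2.5 of [16], extends the inequalities of Hoeffding [8] and Azuma [1] to random bounds.

**Theorem 1.2.** *Suppose that $L_i\le X_i\le U_i$, where $L_i$ and $U_i$ are $\mathcal F_{i-1}$-measurable, and let $C_n^2=\sum_{i=1}^n(U_i-L_i)^2$. Then for $a,d>0$,*
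$$\mathbf P(S_n\ge a\text{ and }C_n^2\le d^2\text{ for some }n)\le\exp[-2a^2/d^2].\tag{1.1}$$

For $b(t)=\alpha+\beta t$ one has $p(b)=e^{-2\alpha\beta}$. So (1.1) follows from the case $b(t)=a/2+2at/d^2$ of the inequality
$$\mathbf P(S_n\ge b(C_n^2/4)\text{ for some }n)\le p(b).\tag{1.2}$$

Two lines of work go beyond (1.1). The first keeps the threshold fixed. For non-random bounds on the lengths $U_i-L_i$, Bentkus [3] replaced the exponential by a multiple of $\bar\Phi(2a/d)$, and Pinelis [14] obtained the multiple $5!(e/5)^5=5.699\ldots$. Pinelis, and Fan, Grama and Liu [7], also replace the lower bound on $X_i$ by a condition on its variance.

The second line concerns curved boundaries. The method of mixtures of Robbins and Siegmund [15] gives (1.2) when $b$ is a level curve of $\int\exp[\lambda x-\lambda^2t/2]\,dF(\lambda)$. Such curves are special: in particular, they are concave and analytic. Other boundaries are handled by union bounds over epochs, at some loss. See Howard, Ramdas, McAuliffe and Sekhon [9], and Kuchibhotla and Zheng [11], who use Bentkus' inequalities within the epochs. For general smooth boundaries there are asymptotic corrections to the Brownian approximation (Keener [10]).

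Our main result, Theorem 2.9, is that (1.2) holds under the local condition
$$-3\le \frac{b''}{b'^3}\le\frac{\sqrt{33}-5}{2},$$
and under the sole condition $b''/b'^3\le2/3$ when $L_i=-U_i$. For each such $b$ the bound cannot be lowered. The theorem needs only an upper bound and a variance bound on the differences. It is derived from a necessary and sufficient condition (Theorem 2.8).

Inequality (1.2) is false for general $b$, but Theorem 3.3 shows that it always holds with $28\,p(b)$ on the right. The constants $(\sqrt{33}-5)/2$ and $2/3$ are optimal. We make no such claim for $-3$ and $28$, and we do not improve Pinelis' constant for a fixed threshold.

## 2 An exact inequality for curved boundaries

**Assumption 2.1.** There are $\mathcal F_{i-1}$-measurable random variables $U_i,\sigma_i\in[0,\infty)$ with
$$X_i\le U_i,\qquad \mathbf E(X_i^2|\mathcal F_{i-1})\le\sigma_i^2\quad\text{a.s.},\ i\ge1 .$$

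For $U,D>0$ put
$$v_1(U,D)=UD+\tfrac14(U-D)_+^2,\qquad v_2(U,D)=UD+\tfrac13U(U-D)_+ ,$$
and define two clocks
$$V_{k,n}=\sum_{i=1}^nv_k(U_i,\sigma_i^2/U_i),\qquad k=1,2.$$
Where $U_i\sigma_i=0$ we have $X_i=0$, and the summand is taken to be zero. Both $v_k(U,D)$ and $v_k(U,\sigma^2/U)$ are nondecreasing in $U$. The first clock is the one used by Pinelis [14]. The increments of the second equal $\sigma_i^2\vee(U_i^2+2\sigma_i^2)/3$, with weights familiar from Delyon [6].

In the situation of Theorem 1.2 we may take $\sigma_i^2=-L_iU_i$. Then
$$V_{1,n}\le C_n^2/4,\qquad\text{and}\qquad V_{1,n}=V_{2,n}=C_n^2/4\ \text{ if }L_i=-U_i\text{ for all }i.\tag{2.1}$$
Define
$$p_k(b)=\sup\mathbf P(S_n\ge b(V_{k,n})\text{ for some }n),$$
where the supremum is over all $\{X_i,U_i,\sigma_i\}$ satisfying Assumption 2.1.

**Lemma 2.2.** *For every boundary, $p_k(b)\ge p(b)$.*

*Proof.* By the Cameron–Martin theorem, the law of $\{B_t-\varepsilon(t\wedge1)\}$ tends to that of $B$ in total variation as $\varepsilon\downarrow0$. If this process reaches $b$, then $B$ strictly exceeds $b$. Hence reaching $b$ and strictly exceeding $b$ are a.s. the same event for $B$, also on any interval $[0,t]$.

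Because $b$ is nondecreasing, a strict excess at some time persists, with a fixed margin, on an interval to the left of that time. Now apply Donsker's theorem to the symmetric random walk with steps $\pm N^{-1/2}$, for which $V_{k,n}=n/N$. □

**Definition 2.3.** *A boundary has curvature in $[c_-,c_+]$ if it is finite, $b(t)=b(0)+\int_0^t\beta(s)ds$ with $0<\beta<\infty$, and*
$$2c_-(t-s)\le\beta(s)^{-2}-\beta(t)^{-2}\le2c_+(t-s),\qquad0<s<t.$$
*It is regular if it is infinitely differentiable on $[0,\infty)$, $\beta=b'>0$, and $\beta$ is constant on some half-line $[T,\infty)$.*

For regular $b$, the first condition says that $c=b''/b'^3$ takes its values in $[c_-,c_+]$. Every continuous, strictly increasing, concave boundary has curvature in $[-\infty,0]$.

The role of the exponential supermartingale will be played by the crossing probability itself,
$$u(t,x)=\mathbf P(x+B_s\ge b(t+s)\text{ for some }s\ge0).$$
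This function is nonincreasing in $t$, nondecreasing in $x$, and equal to 1 for $x\ge b(t)$. Below a continuous boundary it is smooth and solves $u_t+\frac12u_{xx}=0$. We write $u_j=\partial_x^ju$. For a fixed threshold, the normal tail was used in a related way by Bobkov, Götze and Houdré [5] and by Bentkus [3].

Suppose that $b$ is regular, and let $\mathcal D=\{t\ge0,\ x\le b(t)\}$. For $t\ge T$ we have $u=\exp[-2\beta(b(t)-x)]$ on $\mathcal D$. In the variable $y=b(t)-x$, the function $u$ solves a Dirichlet problem on a half-line, with smooth bounded coefficients and with data compatible to every order. By Schauder theory ([12], Chapter IV, Theorem 5.2), such a problem has a solution whose derivatives are all bounded and continuous up to the boundary. Itô's formula identifies this solution with $u$. It also gives, for $(t,x)\in\mathcal D$ with $t\le T$,
$$u_j(t,x)=\mathbf E\,u_j(\tau,x+B_{\tau-t}),\tag{2.2}$$
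where $\tau$ is the smaller of $T$ and the crossing time.

Put $\bar u_j(t)=u_j(t,b(t))$. Comparison with a line gives $u\le\exp[-2(\min\beta)(b(t)-x)]$ on $\mathcal D$, so $\bar u_1>0$. Define
$$\kappa=-\frac{\bar u_1'}{\beta^2\bar u_1},$$
and consider the conditions
$$(\mathrm C_1)\quad(\kappa-1)^2+3c\le3\ \text{ on }[0,\infty),\qquad\qquad(\mathrm C_2)\quad c\le2+2\kappa\ \text{ on }[0,\infty).$$
They correspond to the closed convex cones
$$K_1=\{(w_0,w_1,w_2):w_0,w_2\ge0,\ 2w_1^2\le3w_0w_2\},\qquad K_2=\{(w_0,w_1,w_2):w_2\ge0\}.$$

**Lemma 2.4.** *Let $b$ be regular. Then $\bar u_2=2\beta\bar u_1$, and $u_1,u_2>0$ on $\mathcal D$. Condition $(\mathrm C_k)$ holds if and only if $(u_2,u_3,u_4)\in K_k$ throughout $\mathcal D$. In that case $u_2$ is convex and nondecreasing in $x$, and for $k=1$ so is $u_2^{1/3}$.*

*Proof.* The heat equation gives $\bar u_j'=\beta\bar u_{j+1}-\frac12\bar u_{j+2}$. Since $\bar u_0=1$, the cases $j=0,1,2$ yield in turn
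$$\bar u_2=2\beta\bar u_1,\qquad\bar u_3=2\beta^2(2+\kappa)\bar u_1,\qquad\bar u_4=4\beta^3(2+2\kappa-c)\bar u_1.\tag{2.3}$$
Positivity of $u_1$ and $u_2$ follows from (2.2).

By (2.3), condition $(\mathrm C_k)$ says exactly that $(\bar u_2,\bar u_3,\bar u_4)\in K_k$. At time $T$, the vector $(u_2,u_3,u_4)$ is a positive multiple of its boundary value. So (2.2) carries the cone condition from the boundary to all of $\mathcal D$.

For positive $w$, the inequality $2w'^2\le3ww''$ means that $w^{1/3}$ is convex. Finally, a bounded convex function on a left half-line is nondecreasing. □

The next lemma is the main step.

**Lemma 2.5.** *Let $b$ be regular and satisfy $(\mathrm C_k)$, and fix $x<b(t)$. If*
$$U,D>0,\qquad v_k(U,D)\le h,\qquad x+U\le b(t+h),\tag{2.4}$$
*then*
$$G(h,U,D):=\frac{D\,u(t+h,x+U)+U\,u(t+h,x-D)}{U+D}\le u(t,x).$$

*Proof.* Suppose not. Then, for some $\varepsilon>0$, the supremum of $G-\varepsilon h$ under (2.4) exceeds $u(t,x)$. We have
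$$G\le1,\qquad G\le u(t,x)+\|u_1\|_\infty(U\wedge D),\qquad UD\le h.$$
Along a maximizing sequence, $h$, $U$ and $D$ therefore stay in a compact subset of $(0,\infty)$. So the supremum is attained, at $(h,U,D)$ say.

We shall find velocities $\dot U>0$ and $\dot D\ge0$ such that

(a) $v_k(U-s\dot U,D-s\dot D)\le v_k(U,D)-s+o(s)$ as $s\downarrow0$;

(b) $\dot G:=G_h+\dot UG_U+\dot DG_D\le0$;

(c) $\dot U\ge\beta(t+h)$ if $x+U=b(t+h)$.

Then, for $\lambda>1$ and small $s>0$, the triple $(h-s,U-\lambda s\dot U,D-\lambda s\dot D)$ satisfies (2.4), by (a) and (c). For $\lambda$ close to 1 it gives a larger value of $G-\varepsilon h$, by (b). This is the required contradiction.

Write $U=r(1+m)$ and $D=r(1-m)$, with $|m|<1$. Let $f=u(t+h,x+\cdot)$, let $\Delta=(f(U)-f(-D))/(2r)$, and let $w(y)=f''(rm+ry)$ for $|y|\le1$. With $\langle\cdot\rangle$ denoting the average over $[-1,1]$,
$$G_U=\frac D{2r}(f'(U)-\Delta)=\frac D2\langle(1+y)w\rangle,\qquad G_D=\frac U{2r}(\Delta-f'(-D))=\frac U2\langle(1-y)w\rangle .$$
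Together with the heat equation, this gives
$$2\dot G=\big\langle[D\dot U(1+y)+U\dot D(1-y)]\,w\big\rangle-\tfrac12\big[(1-m)w(1)+(1+m)w(-1)\big].\tag{2.5}$$
The weight multiplying $w$ in the average is nonnegative. We first arrange (a) and (b), together with
$$D\dot U\ge U\dot D.\tag{2.6}$$
In each of the three cases below, (a) and (2.6) follow directly from the choice of velocities.

*Case 1: $m\le0$.* Take $\dot U=1/(2D)$ and $\dot D=1/(2U)$, which keeps the ratio $U/D$ fixed. By Lemma 2.4, $w(y)\le A(1+\delta y)$, with equality at $y=\pm1$, for some $A>0$ and $\delta\in[0,1]$. So (2.5) gives $2\dot G/A\le1-(1-m\delta)\le0$.

*Case 2: $m>0$, $k=2$.* Take $\dot U=3/(4r)$ and $\dot D=0$. The same bound on $w$ gives
$$2\dot G/A\le\tfrac14(1-m)(3+\delta)-(1-m\delta)\le0 .$$

*Case 3: $m>0$, $k=1$.* Here $v_1(U,D)=r^2$. Take
$$\dot U=\frac{1+\gamma}{2r},\qquad\dot D=\frac{1-\gamma}{2r},\qquad\gamma=(2m)\wedge1.$$
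The weight in (2.5) is $1-\gamma m+(\gamma-m)y$. By Lemma 2.4, $w(y)\le A(1+\delta y)^3$, with equality at $y=\pm1$, for some $A>0$ and $\delta\in[0,1]$. Hence $-2\dot G/A$ is at least
$$Q=1+3\delta^2-m(3\delta+\delta^3)-(1-\gamma m)(1+\delta^2)-(\gamma-m)(\delta+\delta^3/5).$$
For $m\le1/2$,
$$Q=2(\delta-m)^2+\delta^2\big(2m^2-\tfrac65m\delta\big)\ge\delta^2\big(2\delta^2-\tfrac{26}5m\delta+4m^2\big)\ge0,$$
because $(26/5)^2<32$. For $1/2\le m\le1$, the function $Q$ is affine in $m$. It is nonnegative at $m=1/2$ and equals $(1-\delta)^3$ at $m=1$. So $Q\ge0$ here too.

It remains to arrange (c). If (c) fails, then $x+U=b(t+h)$, and we increase $\dot U$ to $\beta=\beta(t+h)$. This preserves (a) and (2.6). The boundary identity $w(1)=2\beta f'(U)$ of Lemma 2.4 now gives
$$
\begin{aligned}
2r\dot G&=-\tfrac12Dw(1)-\tfrac12Uw(-1)+\beta D(f'(U)-\Delta)+U\dot D(\Delta-f'(-D))\\
&\le\Delta(U\dot D-\beta D)\le0 .
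\end{aligned}
$$
Thus (b) still holds. □

**Lemma 2.6.** *Let $b$ be regular and satisfy $(\mathrm C_k)$. Under Assumption 2.1, $\{u(V_{k,n},S_n)\}$ is a supermartingale.*

*Proof.* Let $\mathbf EX=0$, $X\le U$ and $\mathbf EX^2\le\sigma^2$, with $U,\sigma>0$, and put $h=v_k(U,\sigma^2/U)$. By conditioning, it suffices to show that $\mathbf Eu(t+h,x+X)\le u(t,x)$. This is trivial if $x\ge b(t)$. Otherwise put
$$U'=U\wedge(b(t+h)-x),\qquad D=\sigma^2/U',\qquad Y=X\wedge U',\qquad f=u(t+h,x+\cdot).$$
Then $f(X)=f(Y)$, $\mathbf EY\le0$, $\mathbf EY^2\le\sigma^2$, and $(h,U',D)$ satisfies (2.4).

We use the classical quadratic majorant (see [2], [8]). Let $P$ be the quadratic that is tangent to $f$ at $-D$ and equal to $f$ at $U'$. Since $f'''\ge0$ on $(-\infty,U']$, we have $f\le P$ there. Moreover $P''\ge0$ and $P'(0)\ge P'(-D)\ge0$. Therefore
$$\mathbf Ef(Y)\le P(0)+\tfrac12P''\sigma^2=G(h,U',D).$$
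The equality holds because the centered law on $\{-D,U'\}$ has variance $\sigma^2$. Apply Lemma 2.5. □

For the converse, say that a function $f(t,x)$ on an open set has property $(\mathrm P_1)$ if
$$\frac{D\,f(t+h,x+U)+U\,f(t+h,x-D)}{U+D}\le f(t,x),\qquad h=\frac{(U+D)^2}4,\tag{2.7}$$
whenever $U,D>0$ and the three points lie in the set. Say that it has property $(\mathrm P_2)$ if this holds for $U=D$. Both properties are preserved under pointwise limits, multiplication by positive constants, and addition of affine functions of $x$.

**Lemma 2.7.** *(i) Let $b$ be finite and continuous. Suppose that (1.2) holds for all martingales in Theorem 1.2 (case $k=1$), or for all those with $L_i=-U_i$ (case $k=2$). Then $u$ has property $(\mathrm P_k)$ on $\{t>0,\ x<b(t)\}$.*

*(ii) If a smooth solution of $f_t+\frac12f_{xx}=0$ has property $(\mathrm P_k)$, then its $x$-derivatives satisfy $(f_2,f_3,f_4)\in K_k$.*

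*Proof.* (i) If (2.7) fails for $u$ at $(t,x)$, then it fails, with the same $t,U,D$, for all $x$ in an open interval $J$ below $b(t)$. Let $e(x)>0$ be the difference of the two sides.

Run a symmetric random walk with steps $\pm\sqrt{t/N}$. If it is in $J$ after $N$ steps, insert one centered step with values $U$ and $-D$. Then resume the walk. As in Lemma 2.2, Donsker's theorem shows that the lower limit of the crossing probabilities, as $N\to\infty$, is at least
$$p(b)+\mathbf E\big[e(B_t);\ B_t\in J,\ B_s<b(s)\text{ for all }s\le t\big]>p(b).$$
This contradicts (1.2).

(ii) Fix $\mu\in\mathbf R$, and take $U=r(1+\mu r)$, $D=r(1-\mu r)$ with $r\downarrow0$. The centered law on $\{-D,U\}$ has second moment $r^2-\mu^2r^4$, third moment $2\mu r^4+O(r^6)$, and fourth moment $r^4+O(r^6)$. By Taylor's formula, the left side of (2.7) minus the right side is
$$r^4\big(-\tfrac12\mu^2f_2+\tfrac13\mu f_3-\tfrac1{12}f_4\big)+O(r^5).$$
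The bracket is nonpositive for all $\mu$ exactly on $K_1$, and for $\mu=0$ exactly on $K_2$. □

**Theorem 2.8.** *For a regular boundary, $p_k(b)=p(b)$ if and only if $(\mathrm C_k)$ holds.*

*Proof.* Under $(\mathrm C_k)$, the nonnegative supermartingale of Lemma 2.6 starts at $p(b)$ and equals 1 at a crossing. The maximal inequality gives $p_k(b)\le p(b)$, and Lemma 2.2 gives equality. The converse follows from (2.1), Lemma 2.7 and Lemma 2.4. □

The function $\kappa$ depends on the whole future of $b$. It can nevertheless be controlled by bounds on the curvature.

**Lemma 2.9.** *Let $b$ be regular. If $c\le a$ everywhere, with $a\ge0$, then $\kappa\ge-a$. If $-3\le c\le1/2$ everywhere, then $\kappa\le2$.*

*Proof.* For $t\ge T$ we have $\kappa=0$, so let $t\le T$. For a smooth function $H$ with $H(0)=1$, put
$$\eta=\beta(t)(b(t)-x),\qquad g=2\beta(t)H(\eta),\qquad q=gu_1-u_2.$$
Using $\beta'=c\beta^3$, $\eta_t=\beta^2(1+c\eta)$ and $\eta_x=-\beta$, we find
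$$q_t+\tfrac12q_{xx}+g_xq=\big(g_t+gg_x+\tfrac12g_{xx}\big)u_1=2\beta^3\Psi u_1,\tag{2.8}$$
where
$$\Psi=c(H+\eta H')+(1-2H)H'+\tfrac12H''.$$
At time $T$ we have $q=2\beta(H-1)u_1$. On the boundary, (2.3) gives
$$q=0,\qquad q_x=-2\beta^2\bar u_1\,(H'(0)+\kappa).\tag{2.9}$$

First take $H=1+a\eta$ on $\{\eta\ge0\}$. Then $\Psi=(c-a)(1+2a\eta)\le0$. The coefficient $g_x$ is bounded, $q$ is bounded below, and $q\ge0$ on the boundary and at time $T$. The maximum principle for (2.8) gives $q\ge0$. So $q_x\le0$ on the boundary, and (2.9) yields $\kappa\ge-a$.

Next take $H=(1-\eta)^2$ on the strip $\{0\le\eta\le1\}$. With $y=1-\eta\in[0,1]$,
$$\Psi=c(3y^2-2y)+4y^3-2y+1.$$
This equals $(1-y)(1+5y-4y^2)$ for $c=-3$, and $(y+1)(2y-1)^2+\frac32y^2$ for $c=1/2$. Both are nonnegative, so $\Psi\ge0$ for all $c\in[-3,1/2]$. Also $q\le0$ at $\eta=0$, at $\eta=1$ (where $q=-u_2$), and at time $T$. Hence $q\le0$ in the strip. So $q_x\ge0$ on the boundary, and (2.9) yields $\kappa\le2$. □

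Put
$$c_1=\frac{\sqrt{33}-5}2=0.372\ldots,\qquad c_2=\frac23 .$$

**Theorem 2.10.** *(Hoeffding's inequality for curved boundaries.) Let $b$ have curvature in $[-3,c_1]$ if $k=1$, and in $[-\infty,c_2]$ if $k=2$. Then, under Assumption 2.1,*
$$\mathbf P(S_n\ge b(V_{k,n})\text{ for some }n)\le\mathbf P(B_t\ge b(t)\text{ for some }t),$$
*and the supremum of the left side equals the right side.*

*In particular, (1.2) holds under the conditions of Theorem 1.2 when the curvature is in $[-3,c_1]$. If $L_i=-U_i$ for all $i$, it holds when the curvature is at most $2/3$.*

*Proof.* Suppose first that $b$ is regular. For $k=1$, Lemma 2.9 gives $-c_1\le\kappa\le2$, and so
$$(\kappa-1)^2+3c\le(1+c_1)^2+3c_1=3.$$
For $k=2$ it gives $2+2\kappa\ge2/3\ge c$. In both cases Theorem 2.8 applies.

For general $b$, fix $T>0$ and $0<\varepsilon<b(0)$. Put $\rho=\beta^{-2}$, $T'=T+\rho(T)/(2c_k)$, and
$$\rho_\delta(t)=\delta\vee\big(\rho(t\wedge T)-2c_k(t-T)_+\big),\qquad\delta>0.$$
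This function is bounded, and its difference quotients obey the bounds imposed on those of $\rho$. It equals $\rho\vee\delta$ on $(0,T]$, is at most $\rho\vee\delta$ everywhere, and equals $\delta$ on $[T',\infty)$.

Let $\chi$ be a smooth probability density with compact support in $(0,h)$, and define
$$\tilde\rho(t)=\int\rho_\delta(t+s)\chi(s)ds,\qquad\tilde b(t)=b(0)-\varepsilon+\int_0^t\tilde\rho(s)^{-1/2}ds.$$
Then $\tilde b$ is regular, satisfies the curvature condition, and has slope $\delta^{-1/2}$ after $T'$. Taking first $\delta$ and then $h$ small, we obtain $\tilde b\le b$ on $[0,T]$ and $\tilde b\ge b-2\varepsilon$ on $[0,T']$.

The probability that $B$ first reaches $\tilde b$ after $T'$ is at most
$$\mathbf E\big[\exp[-2\delta^{-1/2}(\tilde b(T')-B_{T'})];\ B_{T'}<\tilde b(T')\big]\le\sqrt{\delta/(8\pi T')},$$
which we may assume to be below $\varepsilon$. The regular case now gives
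$$\mathbf P(S_n\ge b(V_{k,n})\text{ and }V_{k,n}\le T\text{ for some }n)\le p(\tilde b)\le\mathbf P\Big(\max_{t\le T'}(B_t-b(t))\ge-2\varepsilon\Big)+\varepsilon.$$
Let $\varepsilon\downarrow0$ and then $T\uparrow\infty$. The remaining assertions follow from Lemma 2.2 and (2.1). □

Applied to $S_n=\mathbf E(Z|\mathcal F_n)-\mathbf E(Z|\mathcal F_0)$, the theorem gives the same extension of the bounded difference inequality in [16], Theorem 2.6. We next examine the curvature conditions.

**Proposition 2.11.** *In Theorem 2.10, neither $c_1$ nor $c_2$ can be increased, and $-3$ cannot be replaced by $-\infty$. This is so already for the assertions about (1.2).*

*Proof.* Let $c>c_k$, $z=\sqrt{2/c}$ and $a>z$. Let $b_\varepsilon(t)=a-z\sqrt{1-t}$ for $t\le1-\varepsilon$, continued along its tangent. Its curvature is in $[0,c]$. As $\varepsilon\downarrow0$, the corresponding functions $u$ converge to
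$$f(t,x)=\frac{\bar\Phi(\xi)}{\bar\Phi(z)},\qquad\xi=\frac{a-x}{\sqrt{1-t}}>z,\quad t<1.$$
Indeed, by optional stopping of the bounded martingale $\bar\Phi((a-B_s)/\sqrt{1-s})$, the function $f$ is the probability of reaching $a-z\sqrt{1-s}$ before time 1. The probability of a first crossing of $b_\varepsilon$ after $1-\varepsilon$ tends to zero, as in the last proof, because the slope tends to infinity.

If (1.2) held for all $b_\varepsilon$, Lemma 2.7 would give $(f_2,f_3,f_4)\in K_k$. But $f_4$ has the sign of $\xi^2-3$, and $3f_2f_4-2f_3^2$ has the sign of $\xi^4-5\xi^2-2$. So the cone condition forces $\xi^2\ge2/c_k$, which fails for $\xi$ close to $z$.

For the last claim, let $b(1)=1$, and let $b$ have slope $\beta_1$ before time 1 and slope $\beta_2$ afterwards, where $0<\beta_2<\beta_1<1$. Suppose that (1.2) holds for all these concave boundaries.

Start Brownian motion at $(t,x)$ below $b$, with $0<t<1$. Let $\tau$ be its crossing time and $Y$ its distance below $b$ at time $\tau\wedge1$. Then
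$$1-u=\mathbf E(1-e^{-2\beta_2Y}),\qquad\mathbf EY=1-x-\beta_1\mathbf E(1-\tau)_+.$$
Letting $\beta_2\downarrow0$ in $(u-1)/(2\beta_2)$, we see that $\mathbf E(1-\tau)_+$ has property $(\mathrm P_1)$. Letting $\beta_1\downarrow0$, so does
$$f(t,x)=\int_0^{1-t}2\bar\Phi\big((1-x)/\sqrt s\big)\,ds,\qquad0<t<1,\ x<1.$$
This function solves the heat equation, and $f_2=4\bar\Phi((1-x)/\sqrt{1-t})$. As $x\uparrow1$, $f_2f_4$ tends to zero while $f_3$ does not. This contradicts Lemma 2.7(ii). □

For concave boundaries the bound can be made explicit in terms of Kolmogorov's integral
$$I(b)=\int_0^\infty\frac{b(t)}{\sqrt t}\,\varphi\Big(\frac{b(t)}{\sqrt t}\Big)\frac{dt}t,$$
where the integrand is zero if $b(t)=\infty$.

**Corollary 2.12.** *If, in Theorem 2.10, $b$ is concave and $b(t)/\sqrt t\to\infty$ as $t\to\infty$, then*
$$\mathbf P(S_n\ge b(V_{k,n})\text{ for some }n)\le I(b)/2.$$

*Proof.* We need $p(b)\le I(b)/2$. This is the integrated form of the classical tangent bound (see Lerche [13]), and we include a short argument.

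Let $\varphi_t$ be the density of $B_t$, and put $A(g)=\int_0^\infty g'(t)\varphi_t(g(t))dt$. For $s>0$ put $b_s=b(s+\cdot)-b(s)$. The derivative of $\Phi(g(t)/\sqrt t)$ is $(g'-g/(2t))\varphi_t(g)$. Hence
$$A(b)=\tfrac12I(b),\qquad A(b_s)=\tfrac12+\tfrac12I(b_s).$$
Concavity gives $I(b_s)\ge A(b_s)$, so $A(b_s)\ge1$.

With $\tau$ the Brownian crossing time, the strong Markov property gives $\varphi_t(b(t))\ge\mathbf E[\varphi_{t-\tau}(b(t)-b(\tau));\tau<t]$. Multiply by $b'(t)$ and integrate to obtain $A(b)\ge\mathbf E[A(b_\tau);\tau<\infty]\ge p(b)$. □

## 3 An inequality for arbitrary boundaries

We now drop all conditions on the shape of $b$. The first ingredient is Pinelis' inequality, adapted to a random clock.

**Lemma 3.1.** *Under Assumption 2.1, for all $a,v>0$,*
$$\mathbf P(S_n\ge a\text{ and }V_{1,n}\le v\text{ for some }n)\le5.7\,\bar\Phi(a/\sqrt v).$$

*Proof.* We use two results from [14] (Theorem 2.3 with $n=1$, and Theorem 1.2). First, if $\mathbf EX=0$, $X\le d$ and $\mathbf EX^2\le\sigma^2$, then
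$$\mathbf E(X-y)_+^5\le\mathbf E(B_h-y)_+^5\quad\text{for all }y,\qquad h=(d+\sigma^2/d)^2/4.$$
Second,
$$\inf_{y<a}\frac{\mathbf E(B_v-y)_+^5}{(a-y)^5}\le5!(e/5)^5\,\bar\Phi(a/\sqrt v).$$

For $d=U\vee\sigma$ we have $h=v_1(U,\sigma^2/U)$. Fix $y<a$. Let $F(t,x)=\mathbf E(x+B_{v-t}-y)_+^5$ for $t\le v$, and $F=0$ for $t>v$. By the first result, $F(V_{1,n},S_n)$ is a nonnegative supermartingale. By Jensen's inequality, it reaches $(a-y)^5$ on the event in question. Apply the maximal inequality and the second result. □

The second ingredient is a lower bound for Brownian motion.

**Lemma 3.2.** *If $b(t)\ge2\sqrt t$ for all $t$, then $p(b)\ge1-\exp[-I(b)/3]$.*

*Proof.* The process $Y_r=e^{-r/2}B_{e^r}$ is a stationary Ornstein–Uhlenbeck process, with Dirichlet form $\frac12\int f'^2\varphi$. Let $f$ be smooth with compact support in $(-\infty,\zeta)$. We have $\int f\varphi=-\int f'\Phi$. The Gaussian Poincaré inequality and Cauchy–Schwarz therefore give
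$$\int f^2\varphi\le\int f'^2\varphi+\Big(\int f'\Phi\Big)^2\le N(\zeta)\int f'^2\varphi,\qquad N(\zeta)=1+\int_{-\infty}^\zeta\frac{\Phi^2}\varphi .$$

For $\zeta\ge2$ we have $N(\zeta)\le3/(2\zeta\varphi(\zeta))$. Indeed, $\Phi/\varphi\le\sqrt{\pi/2}$ on the negative axis, so
$$N(2)\le\frac32+\sqrt{2\pi}\int_0^2e^{x^2/2}dx<13.4<\frac3{4\varphi(2)}.$$
Moreover, the derivative of $3/(2\zeta\varphi(\zeta))$ is $\frac32(1-\zeta^{-2})/\varphi(\zeta)$, which is at least $N'(\zeta)$ for $\zeta\ge2$. Consequently, the semigroup of $Y$ killed at level $\zeta\in[2,\infty]$ has norm at most $\exp[-h\zeta\varphi(\zeta)/3]$ in $L_2(\varphi)$ at time $h$.

Divide a bounded interval at points $r_0<\dots<r_l$ with spacing $h$. If $B$ never reaches $b$, then on $[r_{j-1},r_j]$ the process $Y$ stays below $\zeta_j=e^{-r_{j-1}/2}b(e^{r_j})\ge2$. Multiplying the operator norms, we find
$$1-p(b)\le\exp\Big[-\frac h3\sum_{j=1}^l\zeta_j\varphi(\zeta_j)\Big].$$
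These sums converge to the corresponding integral as $h\downarrow0$, since $\zeta\varphi(\zeta)$ is bounded and $b$ has at most countably many discontinuities. Finally, let the interval increase to $\mathbf R$. □

**Theorem 3.3.** *For every boundary $b$,*
$$p(b)\le p_1(b)\le28\,p(b).$$
*If $b(t)\ge2\sqrt t$ for all $t$, then also $1-e^{-I(b)/3}\le p_1(b)\le9\,I(b)$.*

*Proof.* The lower bounds are Lemmas 2.2 and 3.2. If $b(t)<2\sqrt t$ for some $t$, the reflection principle gives $p(b)\ge2\bar\Phi(2)>1/28$, and we are done.

So assume that $z(s)=b(s)/\sqrt s\ge2$ for all $s$. For $s>0$ with $b(s)<\infty$, let
$$E_s=\Big\{S_n\ge b(s)\text{ and }V_{1,n}\le\frac{b(s)^2}{z(s)^2-2}\text{ for some }n\Big\}.$$
Suppose that $S_n\ge b(t)$, where $t=V_{1,n}$. Then $t>0$ and $b(t)<\infty$. Put
$$s_0=\sup\{s<t:\ b(s)^2(1/s-1/t)>2\}.$$
We have $t/2\le s_0<t$, and $b(s_0)^2(1/s_0-1/t)\ge2$ by monotonicity of $b$. The event $E_s$ occurs for every $s\in(s_0,t)$. Thus, at any crossing,
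$$\int_{\{b<\infty\}}1_{E_s}\frac{b(s)^2}{2s^2}\,ds\ge\frac{b(s_0)^2}2\Big(\frac1{s_0}-\frac1t\Big)\ge1 .$$
Taking expectations and applying Lemma 3.1, we get
$$p_1(b)\le5.7\int_{\{b<\infty\}}\frac{z^2}2\,\bar\Phi\big(\sqrt{z^2-2}\big)\frac{ds}s.$$

The continued fraction bound $\bar\Phi(x)\le\varphi(x)(x^2+2)/(x^3+3x)$ gives, for $z\ge2$,
$$z^2\,\bar\Phi\big(\sqrt{z^2-2}\big)\le e\,z\varphi(z)\Big(\frac{z^6}{z^6-3z^2-2}\Big)^{1/2}\le e\sqrt{1.28}\;z\varphi(z).$$
Hence $p_1(b)\le9I(b)$. Since $p_1(b)\le1$, Lemma 3.2 now yields
$$p(b)\ge1-\exp[-p_1(b)/27]\ge p_1(b)/28 .\qquad\square$$

The exponential supermartingales behind Theorem 1.2 cannot give this comparison with any constant. To see this, let $X$ be a centered Bernoulli variable with success probability $\varepsilon<1/2$. The Kearns–Saul inequality (see [4]) states that $\mathbf Ee^{\lambda X}\le e^{\lambda^2v/2}$ for all $\lambda$, with
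$$v=\frac{1-2\varepsilon}{2\log((1-\varepsilon)/\varepsilon)}.$$
Let $b=1-\varepsilon$ on $[0,v]$ and $b=\infty$ afterwards. Then $\mathbf P(X\ge b(v))=\varepsilon$, whereas $p(b)=2\bar\Phi((1-\varepsilon)/\sqrt v)=o(\varepsilon)$ as $\varepsilon\downarrow0$.

## 4 Application to sequential estimation in auto-regression

Let $Y_i\in[0,1]$ be adapted observations with $\mathbf E(Y_i|\mathcal F_{i-1})=\theta_0g_i$. Here $g_i$ is an observed $\mathcal F_{i-1}$-measurable regressor, such as $Y_{i-1}$. Put $C_n^2=\sum_{i=1}^ng_i^2$. When $C_n>0$, the least squares estimator is $\hat\theta_n=\sum_{i=1}^ng_iY_i/C_n^2$.

**Theorem 4.1.** *If $b$ has curvature in $[-3,c_1]$, then*
$$\mathbf P\Big(C_n>0\text{ and }\hat\theta_n-\theta_0\ge\frac{b(C_n^2/4)}{C_n^2}\text{ for some }n\Big)\le p(b),$$
*and likewise for $\theta_0-\hat\theta_n$. No smaller bound holds for all such models.*

*Proof.* The differences $X_i=g_i(Y_i-\theta_0g_i)$ lie in predictable intervals of length $|g_i|$, and $\hat\theta_n-\theta_0=S_n/C_n^2$. Apply Theorem 2.10 to $S_n$ and to $-S_n$.

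For the last assertion, take independent fair Bernoulli variables $Y_i$, with $g_i=\varepsilon$ and $\theta_0=1/(2\varepsilon)$. As $\varepsilon\downarrow0$, these give the random walks of Lemma 2.2. □

**Example 4.2.** (Iterated logarithm.) For $a\ge\sqrt3$ and $\nu>1$, let
$$b(t)=\sqrt{(1+t)\big(a^2+2\nu\log(1+\log(1+t))\big)}.$$
Write $s=\log(1+t)$ and $b=e^{s/2}z(s)$, so that $z^2=a^2+2\nu\log(1+s)$. Then $z'>0$ and $-z''=z'/(1+s)+z'^2/z$. Therefore
$$0\le-\frac{b''}{b'^3}=\frac{z/4-z''}{(z/2+z')^3}\le\frac{z/4+z'+z'^2/z}{(z/2+z')^3}\le\frac2{z^2}\le\frac23,$$
and Theorem 4.1 applies.

Since $z^2\ge3$, we have $(1+1/t)^{3/2}e^{-z^2/(2t)}\le1$. This gives
$$I(b)\le\int_0^\infty z\varphi(z)\,ds=\varphi(a)\int_0^\infty z(s)(1+s)^{-\nu}ds.$$
By Corollary 2.12 and Jensen's inequality, the error probability is at most
$$\frac{\varphi(a)}{2(\nu-1)}\sqrt{a^2+\frac{2\nu}{\nu-1}}.$$

For $a=3$ and $\nu=1.4$ this is less than $0.0222$, and the boundary is
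$$\sqrt{(1+t)\big(9+2.8\log(1+\log(1+t))\big)}.$$
At the same level, the closed-form sub-Gaussian boundary in equation (11) of [9] is approximately $\sqrt{t(11.35+2.89\log\log2t)}$.

## Bibliography

[1] K. Azuma: Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* **19** 357–367, 1967.

[2] V. Bentkus: On Hoeffding's inequalities. *The Annals of Probability* **32** 1650–1673, 2004.

[3] V. Bentkus: On measure concentration for separately Lipschitz functions in product spaces. *Israel Journal of Mathematics* **158** 1–17, 2007.

[4] D. Berend and A. Kontorovich: On the concentration of the missing mass. *Electronic Communications in Probability* **18**, no. 3, 2013.

[5] S.G. Bobkov, F. Götze and C. Houdré: On Gaussian and Bernoulli covariance representations. *Bernoulli* **7** 439–451, 2001.

[6] B. Delyon: Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability* **14** 752–779, 2009.

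[7] X. Fan, I. Grama and Q. Liu: Exponential inequalities for martingales with applications. *Electronic Journal of Probability* **20**, 2015. arXiv:1311.6273.

[8] W. Hoeffding: Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30, 1963.

[9] S.R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon: Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics* **49** 1055–1080, 2021. Numbering as in arXiv:1810.08240.

[10] R. Keener: Improving Brownian approximations for boundary crossing problems. *Bernoulli* **19** 137–153, 2013.

[11] A.K. Kuchibhotla and Q. Zheng: Near-optimal confidence sequences for bounded random variables. In *Proceedings of the 38th International Conference on Machine Learning*, 2021. arXiv:2006.05022.

[12] O.A. Ladyženskaja, V.A. Solonnikov and N.N. Ural'ceva: *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society, Providence, 1968.

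[13] H.R. Lerche: *Boundary Crossing of Brownian Motion.* Lecture Notes in Statistics 40. Springer, Berlin, 1986.

[14] I. Pinelis: On normal domination of (super)martingales. *Electronic Journal of Probability* **11** 1049–1070, 2006. Numbering as in arXiv:math/0512382.

[15] H. Robbins and D. Siegmund: Boundary crossing probabilities for the Wiener process and sample sums. *The Annals of Mathematical Statistics* **41** 1410–1429, 1970.

[16] S.A. van de Geer: On Hoeffding's inequality for dependent random variables. In H. Dehling, T. Mikosch and M. Sørensen (Eds.) *Empirical Process Techniques for Dependent Data* 161–169. Birkhäuser, Boston, 2002.
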